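# Variational Autoencoders Learn Hopf Maps from Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders (VAEs) and Riemannian VAEs are used to estimate a weighted submanifold from noisy data. Experiments suggest that the estimate becomes flat when the noise is large. Existing theory cannot decide this, since it mostly (i) restricts the decoder to be affine, or (ii) studies local stability. In this paper, we determine the high-noise limit of the global optimum over all decoders. It is a quadratic map that depends on the data only through their covariance, and it can be far from flat. On weakly spiked or white noise, a VAE with a full-covariance encoder learns the graph of a Hopf map when its latent and ambient dimensions are (2,4), (4,7), (8,13) or (16,25). A related construction shows that $L$ latent variables can account for every weak signal in $\mathbb R^D$ if and only if $D=o(L^2)$. On hyperbolic space, we find the exact threshold below which the learned curve is a geodesic.

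## 1. Introduction

In applications such as brain imaging, the variability of interest is often small compared with the noise. A VAE [2, 3] fitted to such data still returns a submanifold, and it is tempting to interpret its shape.

Miolane and Holmes [1] introduced the Riemannian VAE (rVAE), and proposed to evaluate its output as a weighted submanifold, in the 2-Wasserstein distance. They observed nearly flat estimates at high noise, and related this to the small curvature reported in [4]. Their concern is that a true shape may be lost. We ask about the opposite risk: can the optimal VAE create a shape that the data do not have, and if so, which one?

### 1.1. Related Work

We compare earlier analyses of the evidence lower bound (ELBO) on three points:

- Is the decoder allowed to be nonlinear?
- Is the optimum global?
- Is the learned submanifold identified?

#### 1.1.1. Affine Decoders

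With an affine decoder, the optimal VAE is probabilistic PCA (PPCA) [5, 6, 7]. Shekhovtsov, Schlesinger and Flach [8] are closest to our work. They show that a tight ELBO forces the decoder to be linear in the sufficient statistics of the encoder. In the Gaussian case this leaves quadratic decoders, which they then reduce to affine ones. They describe the optimum as a compromise between likelihood and tightness. We compute this compromise at high noise, and find that the quadratic terms survive at leading order.

#### 1.1.2. Nonlinear Decoders

The variational family is known to regularize the Jacobian of the decoder [9, 10] and its Hermite spectrum [11]. Recent works study the local stability of collapsed solutions [12, 13], or expand a two-class model near its collapse threshold [14]. To our knowledge, none identifies the globally optimal nonlinear submanifold in our regime.

#### 1.1.3. Geometric and Statistical Tools

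Eigenmaps between spheres [15, 16] and compositions of quadratic forms [17] are classical. We claim no novelty for the facts about them that we use, only for their appearance as optima of the ELBO. Our limit theorem follows the usual scheme of $\Gamma$-convergence, and its likelihood term is the overdispersion score of [18]. Spurious parabolas are also known in multidimensional scaling [19], where they have a different cause.

### 1.2. Contribution and Outline

Section 2 defines the high-noise regime. Section 3 reduces the ELBO to an explicit finite-dimensional energy. Section 4 gives our main results: the appearance of Hopf maps, and a square-root law for the latent dimension. Section 5 compares them with diagonal encoders and with hyperbolic space. All proofs are in the supplementary materials.

## 2. Riemannian VAEs at high noise

### 2.1. Review of the rVAE

Let $M$ be a simply connected symmetric space of nonpositive curvature and dimension $D$. Examples are $\mathbb R^D$, hyperbolic space, and positive definite matrices with the affine-invariant metric. Fix $\mu\in M$, identify $T_\mu M$ with $\mathbb R^D$, and write $\mathrm{Exp}$ and $\mathrm{Log}$ for the maps at $\mu$. Fix $\sigma>0$. The noise around $y\in M$ has density

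$$k_y(x)\propto\exp\big(-d(x,y)^2/2\sigma^2\big),$$

whose normalizing constant is independent of $y$ by homogeneity.

Let $\gamma=N(0,I_L)$ with $1\le L<D$. A *decoder* is any measurable map $f:\mathbb R^L\to M$. As in [1], we represent its weighted submanifold by the measure $f_*\gamma$, and compare such measures by the 2-Wasserstein distance $d_2$.

An *encoder* is any measurable family $(q_x)_{x\in M}$ of nondegenerate Gaussians on $\mathbb R^L$. We consider the *full* family, with arbitrary covariances, and the *diagonal* family used in [1]. They coincide for $L=1$.

### 2.2. Generative model

Let $Y\in\mathbb R^D$ be centered and sub-Gaussian: $\mathbb E e^{\langle v,Y\rangle}\le e^{c|v|^2}$ for some $c$ and all $v$. Let $\Sigma\ne0$ be its covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. The data have density

$$p_\varepsilon=\mathbb E\,k_{\mathrm{Exp}(\varepsilon Y)},\qquad\varepsilon\to0 .$$

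In $\mathbb R^D$, this is equivalent by rescaling to observing a fixed weighted submanifold, the law of $Y$, at noise level $\sigma/\varepsilon$.

**Definition 1 (Deficit).** Let $P(x,z)=\gamma(z)k_{f(z)}(x)$ and $Q(x,z)=p_\varepsilon(x)q_x(z)$. The deficit of $(f,q)$ is

$$\mathcal R_\varepsilon(f,q)=\mathrm{KL}(Q\,\|\,P)=\mathbb E\log p_\varepsilon(X)-\mathbb E\,\mathrm{ELBO}(X).$$

A family $(f_\varepsilon,q_\varepsilon)$ is *near-optimal* if its deficit is $\inf\mathcal R_\varepsilon+o(\varepsilon^4)$.

### 2.3. An important remark

The law of $Y$ need not be low-dimensional. For $M=\mathbb R^D$ and $Y\sim N(0,\lambda I)$, the data are white noise of variance $\sigma^2+\varepsilon^2\lambda$. The model therefore also covers a decoder variance that is fixed slightly too low.

Our results concern the population objective, with $\varepsilon\to0$ at fixed $L$ and $D$. They apply to any near-optimal family of networks, but do not assert that gradient descent finds one.

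## 3. The limiting submanifold

Let $\mathcal P\subset L^2(\gamma)$ be the span of the centered sufficient statistics of the encoder. These are $z_i$ and $z_i^2-1$ for the diagonal family, together with $z_iz_j$ $(i<j)$ for the full family. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and $\Pi^\perp$ the projection onto $(\mathbb R\oplus\mathcal P)^\perp$. Matrices carry the Frobenius norm, and functions of $z$ the $L^2(\gamma)$ norm.

Put $\Lambda(x,v)=\log\big(k_{\mathrm{Exp}\,v}(x)/k_\mu(x)\big)$. Let $s(x)=\mathrm{Log}(x)/\sigma^2$ and $H(x)$ be its gradient and Hessian in $v$ at $0$.

**Definition 2 (Limiting energy).** For a quadratic map $g\in\mathcal P^D$ with covariance $C_g=\mathbb E_\gamma\, gg^\top$, set

$$\mathcal E(g)=\frac18\,\mathbb E_{x\sim k_\mu}\Big[\langle ss^\top+H,\;C_g-\Sigma\rangle^2+\big\|\Pi^\perp(g^\top Hg)\big\|^2\Big].$$

The first term measures the misfit of the covariance. The second measures the part of the log-posterior that the encoder cannot represent.

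**Proposition 1 (Limit law).** *For either variational family:*

1. *$\mathcal E$ attains its minimum, and $\inf\mathcal R_\varepsilon=\varepsilon^4(\min\mathcal E+o(1))$.*
2. *Let $(f_\varepsilon,q_\varepsilon)$ be near-optimal. Every sequence $\varepsilon\to0$ has a subsequence along which $\varepsilon^{-1}\mathrm{Log}f_\varepsilon$ converges in $\gamma$-probability to a minimizer $g$ of $\mathcal E$. Every minimizer arises from some near-optimal family.*
3. *If the homogeneous quadratic part of $g$ vanishes only at $0$, then along this subsequence*
$$d_2\big((f_\varepsilon)_*\gamma,\ \mathrm{Exp}(\varepsilon g)_*\gamma\big)=o(\varepsilon).$$

Thus the limit retains nothing of the true submanifold except $\Sigma$. For $M=\mathbb R^D$ and $\mu=0$, we have $s=x/\sigma^2$ and $H=-I/\sigma^2$. Hence $\mathcal E=F/4\sigma^4$, where

$$F(g)=\|C_g-\Sigma\|^2+\tfrac12\big\|\Pi^\perp|g|^2\big\|^2. \tag{1}$$

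## 4. Submanifolds learned from noise

In this section, $M=\mathbb R^D$ and the encoder is full. We write $m=D-L$ and $N=L(L+2)$.

### 4.1. Eigenmaps

**Definition 3 (Balanced eigenmap).** A map $\eta:\mathbb R^L\to\mathbb R^m$ is a *quadratic eigenmap* if its components are harmonic quadratic forms and $|\eta(z)|=|z|^2$. It is *balanced* if its components are orthogonal and have equal norms in $L^2(\gamma)$.

Such a map restricts to a harmonic map $S^{L-1}\to S^{m-1}$.

**Proposition 2 (Sharp bound).** *Suppose $\lambda_{L+1}=\dots=\lambda_D=\lambda>0$. Then*

$$\min F\ \ge\ \frac{4m^2\lambda^2}{N+4m}. \tag{2}$$

*Equality holds if and only if a balanced quadratic eigenmap $\mathbb R^L\to\mathbb R^m$ exists. In that case the minimizers are exactly the maps*

$$g(z)=Wz+\sqrt{\frac{m\lambda}{N+4m}}\;\eta(z).$$

*Here the range $E$ of $W$ is spanned by $L$ leading eigenvectors of $\Sigma$, $WW^\top=\Sigma$ on $E$, and $\eta:\mathbb R^L\to E^\perp$ is a balanced quadratic eigenmap.*

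For example, when $L\ge2$, a multiple of the Veronese map $z\mapsto zz^\top-|z|^2I/L$ is an eigenmap with $m=L(L+1)/2-1$. It is balanced because $O(L)$ acts irreducibly on traceless symmetric matrices.

### 4.2. Hopf maps

Let $\mathbb A$ be the reals, the complex numbers, the quaternions or the octonions. Its Hopf map is

$$\eta_{\mathbb A}(u,v)=\big(|u|^2-|v|^2,\ 2u\bar v\big),\qquad u,v\in\mathbb A .$$

**Proposition 3 (Hopf maps).** *In Proposition 2, suppose $m\le L/2+1$. Then equality holds in (2) if and only if*

$$(L,D)\in\{(2,4),\,(4,7),\,(8,13),\,(16,25)\}.$$

*In these cases $\min F=\lambda^2$, and every minimizer has the form*

$$g(z)=Wz+\tfrac12\sqrt{\lambda/m}\;\eta_{\mathbb A}(z)$$

*in suitable orthonormal coordinates on $\mathbb R^L$ and $E^\perp$.*

Part 3 of Proposition 1 applies. After rescaling by $1/\varepsilon$, every near-optimal weighted submanifold therefore approaches the set of these Hopf graphs in $d_2$. This holds even for isotropic Gaussian data.

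The best affine decoder has $F=m\lambda^2$, so the gain over PPCA is substantial:

| $(L,D)$ | Learned map | Share of residual signal variance captured | Deficit relative to PPCA |
|---|---|---|---|
| (2,4) | $S^1\to S^1$ | 1/2 | 1/2 |
| (4,7) | $S^3\to S^2$ | 2/3 | 1/3 |
| (8,13) | $S^7\to S^4$ | 4/5 | 1/5 |
| (16,25) | $S^{15}\to S^8$ | 8/9 | 1/9 |

The topology does not require exactly equal eigenvalues. Since $F$ is continuous and coercive, locally uniformly in $\Sigma$, the minimizers for nearby covariances are close to the Hopf graphs. The normal component of their quadratic part, once normalized, is still homotopic to a Hopf fibration.

### 4.3. A square-root law for the latent dimension

The collapsed decoder $g=0$ has $F=\|\Sigma\|^2$. We define the relative deficit $\delta(\Sigma)=\min F/\|\Sigma\|^2$ and its worst case $\delta(L,D)=\sup_\Sigma\delta(\Sigma)$.

**Proposition 4 (Square-root law).** *For $D>L\ge2$,*

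$$\frac{4m^2}{D(N+4m)}\ \le\ \delta(L,D)\ \le\ \max\Big(\frac{80D}{L^2},\ \frac{10}{\log_2L}\Big).$$

*Hence, as $L\to\infty$, $\delta(L,D)\to0$ if and only if $D=o(L^2)$. Moreover, every minimizer satisfies*

$$\delta(\Sigma)\le\frac{\|C_g-\Sigma\|}{\|\Sigma\|}\le\sqrt{\delta(\Sigma)} .$$

On white noise, PPCA leaves a relative deficit of $1-L/D$. The nonlinear VAE recovers every covariance as soon as $L\gg\sqrt D$. At high noise, a good ELBO with few latent variables is therefore not evidence that the signal is low-dimensional.

## 5. Comparison with other settings

### 5.1. Diagonal encoders

**Proposition 5.** *Let $M=\mathbb R^D$, with the diagonal family and any $\Sigma$. For every minimizer $g$, the eigenvalues of $C_g$ are*

$$c_j=\begin{cases}\lambda_j,& j\le L,\\ (\lambda_j/2-\tau)_+,& L<j\le 2L,\\ 0,& j>2L,\end{cases}$$

*where $\tau$ is the unique solution of $L\tau=\sum_{j>L}c_j$.*

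For $L=1$, a minimizer is the parabola $\sqrt{\lambda_1}\,z\,e_1+\sqrt{\lambda_2/8}\,(z^2-1)\,e_2$, with $e_1,e_2$ leading eigenvectors of $\Sigma$. In general, the limit lies in no $L$-dimensional affine subspace when $\lambda_{L+1}>0$. It spans at most $2L$ directions, so the square-root law fails for diagonal encoders.

### 5.2. Hyperbolic space

Let $M$ have constant curvature $-1$, and let $r=d(\mu,x)$ with $x\sim k_\mu$. Put $\varphi=r\coth r-1$ and $\psi=r^2/\sigma^2+\varphi$, and define

$$J=\frac{2\,\mathbb E\psi^2}{D(D+2)},\qquad \omega=\frac{\mathbb E\varphi^2}{\mathbb E\psi^2},\qquad \alpha=\frac{\mathbb E(\psi/D-1-\varphi)^2}{J}-\frac1D .$$

**Proposition 6.** *We have $0<\omega<1/3$ and $\alpha>-1/D$. Let $L=1$. If*

$$\lambda_1-\lambda_2\ \ge\ (1-3\omega)\,\frac{\lambda_1+\alpha\operatorname{tr}\Sigma}{1+\alpha}, \tag{3}$$

*then every minimizer $g$ is linear and nonzero, so $\mathrm{Exp}(\varepsilon g)$ is a geodesic. Otherwise, every minimizer is a nondegenerate parabola in $T_\mu M$.*

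On the hyperbolic plane, (3) reads

$$\frac{\lambda_2}{\lambda_1}\le\frac{3\omega(1+\alpha)}{1+2\alpha-3\alpha\omega}.$$

So the limit is a geodesic for an open set of covariances, whereas in Euclidean space this requires $\lambda_2=0$.

## 6. Conclusion

At high noise, the shape learned by an optimal VAE is determined by the covariance of the signal, the variational family and the ambient geometry. It can be a parabola, a Veronese graph or a Hopf graph, with no counterpart in the data. We have not determined the minimizers when (2) is strict, nor the exact order of $\delta(L,D)$ when $D\ll L^2/\log L$. Compact manifolds, where the cut locus intervenes, are also left open.

---

# Supplementary Materials

## A. Preliminaries

### A.1. Classical results

Eigenvalues are listed in decreasing order.

- **Hoffman–Wielandt.** For symmetric $C$ and $\Sigma$, $\|C-\Sigma\|^2\ge\sum_j(\lambda_j(C)-\lambda_j(\Sigma))^2$. Equality holds exactly when they have a common ordered eigenbasis.
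- **Weyl.** If $C$ and $G$ are symmetric and $C-G$ has rank at most $L$, then $\lambda_j(G)\ge\lambda_{L+j}(C)$.
- **Schur–Horn (a consequence).** A positive semidefinite matrix of rank at most $L$ can be written $\sum_{i=1}^Lb_ib_i^\top$ with all $|b_i|$ equal.
- **Hurwitz** [17]. A bilinear map $*:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $|u*v|=|u||v|$ exists only for $n\in\{1,2,4,8\}$. Up to orthogonal changes of coordinates in the three spaces, it is the product of the corresponding algebra $\mathbb A$.

### A.2. Estimates on the model

The letter $c$ denotes positive constants, which may change from line to line and do not depend on $\varepsilon\le1$. Let $r=d(\mu,x)$.

The curvature of $M$ is bounded and nonpositive. By Hessian comparison, the Hessian of $d(x,\cdot)^2$ lies between $0$ and $c(1+d(x,\cdot))$. Taylor's formula along the geodesic $\tau\mapsto\mathrm{Exp}(\tau v)$ gives

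$$-c|v|^2(1+r+|v|)\le\Lambda(x,v)-\langle s,v\rangle\le0,\qquad |s|+\|H\|\le c(1+r). \tag{4}$$

We have $p_\varepsilon/k_\mu=\mathbb E e^{\Lambda(x,\varepsilon Y)}$. The sub-Gaussian bound from above and Jensen's inequality from below give

$$|\log(p_\varepsilon/k_\mu)|\le c\,\varepsilon^2(1+r^2). \tag{5}$$

For $x$ in a compact set, the remainder in the second-order expansion of $e^{\Lambda(x,v)}$ is at most $c|v|^3e^{c|v|}$. Since $Y$ is centered, locally uniformly in $x$,

$$\log(p_\varepsilon/k_\mu)=\tfrac12\varepsilon^2\langle ss^\top+H,\Sigma\rangle+o(\varepsilon^2). \tag{6}$$

Each Gaussian of the variational family can be written uniquely as $q^\theta=e^{\theta-A(\theta)}\gamma$ with $\theta\in\mathcal P$. All small $\theta$ occur, and $A(\theta)=\frac12\|\theta\|^2+O(\|\theta\|^3)$ near $0$. Writing $\wedge$ for the minimum, we have

$$\begin{aligned}\|p_\varepsilon-k_\mu\|_{L^1}&\le c\,\varepsilon^2,&\|k_y-k_\mu\|_{L^1}&\le c\,(d(y,\mu)\wedge1),\\ \|q^\theta-\gamma\|_{L^1}&\ge c\,(\|\theta\|\wedge1),&\|k_y-k_\mu\|_{L^2}&\ge c\,(d(y,\mu)\wedge1).\end{aligned}\tag{7}$$

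The upper bounds follow from (4), (5) and $|a-b|\le(a+b)|\log(a/b)|$.

For the lower bounds, note that the left sides can tend to $0$ only if $\theta\to0$, respectively $y\to\mu$. Divide the difference of densities by $\|\theta\|$, respectively $d(y,\mu)$. Along a subsequence, the quotient converges pointwise to a nonzero directional derivative, and Fatou's lemma applies.

## B. Proof of Proposition 1

Put $\rho=k_\mu\otimes\gamma$ and $\ell=\log(P/Q)$. Since $P$ and $Q$ are positive probability densities,

$$\mathcal R_\varepsilon=\int Q\,(e^\ell-1-\ell), \tag{8}$$

and the integrand is nonnegative. For $g\in\mathcal P^D$, define

$$\begin{aligned}U_g&=\tfrac12g^\top Hg+\tfrac12s^\top C_gs-\tfrac12\langle ss^\top+H,\Sigma\rangle,\\ T_g&=U_g-\tfrac12\Pi(g^\top Hg)=\tfrac12\Pi^\perp(g^\top Hg)+\tfrac12\langle ss^\top+H,C_g-\Sigma\rangle .\end{aligned}$$

In $L^2(\rho)$, we have $\langle U_g,T_g\rangle=\|T_g\|^2=2\mathcal E(g)$.

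### B.1. Upper bound

Fix $g\in\mathcal P^D$. Take $f=\mathrm{Exp}(\varepsilon g)$ and

$$\theta_x=\varepsilon\langle s(x),g\rangle+\tfrac12\varepsilon^2\,\Pi(g^\top H(x)g).$$

Let $q_x=q^{\theta_x}$ when $\|\theta_x\|$ is below a small fixed constant, and $q_x=\gamma$ otherwise. By Taylor expansion and (6), locally uniformly in $(x,z)$,

$$\ell/\varepsilon^2\to T_g,\qquad P/\rho\to1,\qquad Q/\rho\to1.$$

Moreover, $|\ell|/\varepsilon^2$ is bounded by a fixed polynomial in $r$ and $|z|$. Where $q_x=q^{\theta_x}$, this follows from (4) and (5), because the first-order terms cancel. Elsewhere we have $1\le c\,\varepsilon(1+r)$, which supplies a second factor $\varepsilon$ for the term $\varepsilon\langle s,g\rangle$.

The integrand of (8) is at most $\frac12\ell^2(P+Q)$. All moments of $r$ and $|z|$ under $P$ and $Q$ are bounded uniformly in $\varepsilon$. The contribution to $\mathcal R_\varepsilon/\varepsilon^4$ from outside a large compact set is therefore uniformly small, and

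$$\mathcal R_\varepsilon(f,q)/\varepsilon^4\to\tfrac12\|T_g\|^2=\mathcal E(g).$$

### B.2. Compactness and lower bound

Consider any sequence $\varepsilon\to0$ and any decoders and encoders with $\mathcal R_\varepsilon=O(\varepsilon^4)$. Write $f_\varepsilon=\mathrm{Exp}(\varepsilon g_\varepsilon)$ and $q_x=q^{\varepsilon t_\varepsilon(x)}$, where $t_\varepsilon(x)\in\mathcal P$.

**Step 1: the scale.** Pinsker's inequality gives $\|P-Q\|_{L^1}=O(\varepsilon^2)$. By (7), the $x$-marginal $\bar P$ of $P$ is then within $O(\varepsilon^2)$ of $k_\mu$ in $L^1$. All the $k_y$ have the same $L^2$ norm, and $k_\mu$ is bounded. Hence

$$\tfrac12\,\mathbb E_\gamma\|k_{f_\varepsilon(z)}-k_\mu\|_{L^2}^2=\int k_\mu\,(k_\mu-\bar P)=O(\varepsilon^2).$$

By (7), $\mathbb E_\gamma(|\varepsilon g_\varepsilon|^2\wedge1)=O(\varepsilon^2)$, and so $\|P-\rho\|_{L^1}=O(\varepsilon)$. Consequently,

$$\int\|q_x-\gamma\|_{L^1}\,k_\mu(x)\,dx\le\|k_\mu-p_\varepsilon\|_{L^1}+\|Q-P\|_{L^1}+\|P-\rho\|_{L^1}=O(\varepsilon).$$

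By (7) and Markov's inequality, for $1\le K\le1/\varepsilon$,

$$\gamma(|g_\varepsilon|>K)\le c/K^2,\qquad k_\mu(\|t_\varepsilon\|>K)\le c/K. \tag{9}$$

**Step 2: expansion on a large product set.** Put

$$\mathcal X=\{x:\ r\le K,\ \|t_\varepsilon(x)\|\le K\},\qquad \mathcal Z=\{z:\ |z|\le K,\ |g_\varepsilon(z)|\le K\}.$$

For fixed $K$, uniformly on $\mathcal X\times\mathcal Z$, we have $P/\rho\to1$, $Q/\rho\to1$ and

$$\ell/\varepsilon^2=V_\varepsilon/\varepsilon+U_\varepsilon+o(1), \tag{10}$$

where

$$\begin{aligned}V_\varepsilon&=\langle s(x),g_\varepsilon(z)\rangle-t_\varepsilon(x)(z),\\ U_\varepsilon&=\tfrac12g_\varepsilon^\top Hg_\varepsilon+\tfrac12\|t_\varepsilon(x)\|^2-\tfrac12\langle ss^\top+H,\Sigma\rangle .\end{aligned}$$

These statements remain true if $K=K_\varepsilon\to\infty$ slowly enough. Choose such a $K_\varepsilon\le\log(1/\varepsilon)$. By (9), $k_\mu(\mathcal X)\to1$ and $\gamma(\mathcal Z)\to1$.

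Let $\|\cdot\|_*$ denote the $L^2(\rho)$ norm restricted to $\mathcal X\times\mathcal Z$. Restricting (8) to this set gives

$$\mathcal R_\varepsilon/\varepsilon^4\ge(\tfrac12-o(1))\,\|\ell/\varepsilon^2\|_*^2. \tag{11}$$

On this set $|U_\varepsilon|=O(K^c)$. Thus (10) and (11) imply $\|V_\varepsilon\|_*=O(\varepsilon K^c)$.

**Step 3: the decoder is nearly quadratic.** The matrix $I_\varepsilon=\int_{\mathcal X}ss^\top k_\mu$ converges to the positive definite matrix $\int ss^\top k_\mu$. Define

$$\tilde g_\varepsilon=I_\varepsilon^{-1}\int_{\mathcal X}s(x)\,t_\varepsilon(x)\,k_\mu(x)\,dx\ \in\ \mathcal P^D .$$

Then $g_\varepsilon-\tilde g_\varepsilon=I_\varepsilon^{-1}\int_{\mathcal X}s\,V_\varepsilon\,k_\mu$. By Cauchy–Schwarz, this is $O(\varepsilon K^c)$ in $L^2(\mathcal Z,\gamma)$.

By (9), $\tilde g_\varepsilon$ is bounded in probability. It is therefore bounded in the finite-dimensional space $\mathcal P^D$, because a nonzero polynomial is nonzero almost everywhere. Pass to a subsequence with $\tilde g_\varepsilon\to g\in\mathcal P^D$. Then $g_\varepsilon\to g$ in probability.

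It also follows that $\|t_\varepsilon-\langle s,\tilde g_\varepsilon\rangle\|_*=O(\varepsilon K^c)$. On $\mathcal P$, the norm of $L^2(\mathcal Z,\gamma)$ is eventually at least half the full norm. Hence

$$\int_{\mathcal X}\big\|t_\varepsilon(x)-\langle s(x),\tilde g_\varepsilon\rangle\big\|^2\,k_\mu(x)\,dx=O(\varepsilon^2K^c). \tag{12}$$

All factors in $U_\varepsilon$ and $U_{\tilde g_\varepsilon}$ are $O(K^c)$ on $\mathcal X\times\mathcal Z$, and $\|\langle s,\tilde g_\varepsilon\rangle\|^2=s^\top C_{\tilde g_\varepsilon}s$. So $\|U_\varepsilon-U_{\tilde g_\varepsilon}\|_*=O(\varepsilon K^c)$, and therefore $\|U_\varepsilon-U_g\|_*\to0$.

**Step 4: removing $V_\varepsilon$.** The geodesic symmetry at $\mu$ preserves $k_\mu$. Under it, $s$ is odd and $H$ is even. Hence $T_g$ is a finite sum $\sum_ja_j(x)b_j(z)$ in which each $a_j$ is orthogonal to the components of $s$, and each $b_j$ is orthogonal to $\mathcal P$.

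Restrict $a_j$ to $\mathcal X$, and subtract its projection onto the components of $s$ in $L^2(\mathcal X,k_\mu)$. Restrict $b_j$ to $\mathcal Z$, and subtract its projection onto $\mathcal P$ in $L^2(\mathcal Z,\gamma)$. Extend both by zero, and call the resulting sum $T_\varepsilon$.

The coefficients of these projections tend to $0$, so $T_\varepsilon\to T_g$ in $L^2(\rho)$. By construction, $\langle V_\varepsilon,T_\varepsilon\rangle=0$. Thus (10) gives

$$\|\ell/\varepsilon^2\|_*\,\|T_\varepsilon\|\ \ge\ \langle\ell/\varepsilon^2,T_\varepsilon\rangle\ \to\ \langle U_g,T_g\rangle=\|T_g\|^2 .$$

By (11), $\liminf\mathcal R_\varepsilon/\varepsilon^4\ge\mathcal E(g)$ along the subsequence.

By B.1, a near-optimal family satisfies $\limsup\mathcal R_\varepsilon/\varepsilon^4\le\inf\mathcal E$. Its limits $g$ are therefore minimizers, and $\mathcal R_\varepsilon/\varepsilon^4\to\min\mathcal E$. Conversely, B.1 realizes every minimizer. This proves parts 1 and 2.

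### B.3. Convergence in the Wasserstein distance

We show that $|g_\varepsilon|^2$ is uniformly integrable. Let $\chi(a)=a^2\wedge|a|$. Then $e^a-1-a\ge c\,\chi(a)$ and $\chi(a+b)\le4\chi(a)+4\chi(b)$.

First, for each $c_0>0$ there is $c>0$ with the following property. For every $v$, and every measurable $\Omega\subset\{|s|\le2\}$ with $k_\mu(\Omega)\ge c_0$,

$$\int_\Omega\chi(\Lambda(x,v))\,k_\mu(x)\,dx\ge c|v|^2. \tag{13}$$

For large $|v|$, this holds because $\Lambda\le-|v|^2/4\sigma^2$ on the ball $\{|s|\le2\}$. For bounded $|v|$, consider the functions $\Lambda(\cdot,v)/|v|$ together with their limits $\langle s,e\rangle$, $|e|=1$. They form a compact family in the uniform norm on this ball. Each is analytic and not identically zero, so each has a null zero set. By compactness, there is $c_1>0$ such that each has modulus at least $c_1$ outside a set of mass $c_0/2$. This proves (13).

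The hypothesis of part 3 gives $|g(z)|\ge b|z|^2-c$ for some $b>0$. For each $z$, choose a unit vector $e$ with $\langle e,g(z)\rangle=|g(z)|$, and set

$$\Omega_z=\big\{x:\ |s|\le2,\ \langle s,e\rangle\ge1,\ \|t_\varepsilon(x)-\langle s,g\rangle\|\le c_2\big\}.$$

Every $\theta\in\mathcal P$ satisfies $|\theta(z)|\le c\|\theta\|(1+|z|^2)$. So for a small fixed $c_2$, we have $t_\varepsilon(x)(z)\ge-c$ on $\Omega_z$. By (12), $k_\mu(\Omega_z)\ge c_0>0$ for all $z$ once $\varepsilon$ is small. Using (5), we obtain on $\Omega_z$

$$Q/\rho\ge\tfrac12,\qquad|\log(Q/\rho)|\le c\,\varepsilon(1+|z|^2).$$

Let $R(z)=\int(Q/\rho)(e^\ell-1-\ell)\,k_\mu\,dx$, so that $\mathbb E_\gamma R=O(\varepsilon^4)$. Since $\Lambda(x,\varepsilon g_\varepsilon(z))=\ell+\log(Q/\rho)$, applying (13) to $\Omega_z$ gives

$$|g_\varepsilon(z)|^2\le c\,R(z)/\varepsilon^2+c\,(1+|z|^2)^2 .$$

The first term tends to $0$ in $L^1(\gamma)$, which proves uniform integrability.

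Finally, $\varepsilon^{-1}d(f_\varepsilon,\mathrm{Exp}(\varepsilon g))$ tends to $0$ in probability and is at most $|g_\varepsilon|+|g|$. It therefore tends to $0$ in $L^2(\gamma)$. Coupling the two measures through $z$ proves part 3. ∎

## C. Proofs of Propositions 2 and 3

### C.1. Proof of Proposition 2

Write

$$g(z)=Wz+\frac{B(z)-\mathbb E_\gamma B}{\sqrt2},\qquad B(z)=(z^\top B_az)_{a\le D},$$

with $B_a$ symmetric. Then $C_g=WW^\top+G$, where $G_{ab}=\operatorname{tr}B_aB_b$. For any symmetric matrix $S$,

$$\Delta^2(z^\top Sz)^2=16\operatorname{tr}S^2+8(\operatorname{tr}S)^2. \tag{14}$$

Let $\zeta=\Delta^2\gamma/\gamma=|z|^4-2(L+2)|z|^2+N$. Integration by parts gives $\langle\zeta,p\rangle=\mathbb E_\gamma\Delta^2p$ for every polynomial $p$. Hence $\Pi^\perp\zeta=\zeta$, and by (14),

$$\|\zeta\|^2=8N,\qquad\langle\zeta,|g|^2\rangle=8\operatorname{tr}G+4\sum_a(\operatorname{tr}B_a)^2 .$$

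Cauchy–Schwarz yields

$$\tfrac12\big\|\Pi^\perp|g|^2\big\|^2\ge\frac4N(\operatorname{tr}G)^2. \tag{15}$$

Equality holds exactly when all $B_a$ are traceless and $|g|^2$ is a multiple of $\zeta$ plus a polynomial of degree at most two. The latter condition says that $|B(z)|^2$ is a multiple of $|z|^4$ and that $\langle Wz,B(z)\rangle\equiv0$.

Let $c_1\ge\dots\ge c_D$ be the eigenvalues of $C_g$. Let $\pi$ be the orthogonal projection onto an $m$-dimensional subspace orthogonal to the range of $W$. Then

$$\operatorname{tr}G\ \ge\ \operatorname{tr}\pi G=\operatorname{tr}\pi C_g\ \ge\ \sum_{j>L}c_j. \tag{16}$$

Combining (1), (15), (16) and Hoffman–Wielandt,

$$F(g)\ge\sum_j(c_j-\lambda_j)^2+\frac4N\Big(\sum_{j>L}c_j\Big)^2 .$$

The right side is strictly convex. Its minimum is at $c_j=\lambda_j$ for $j\le L$ and $c_j=c_*:=\lambda N/(N+4m)$ for $j>L$. The minimum value is the right side of (2).

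Suppose that $g$ attains this value. Then $C_g$ has these eigenvalues and shares an ordered eigenbasis with $\Sigma$. Let $E$ be the span of its first $L$ vectors. Since $c_*<\lambda_L$, equality in (16) forces $\pi$ to project onto $E^\perp$, and $G=\pi G\pi$. Thus $W$ has range $E$, $WW^\top=\Sigma$ on $E$, $G=c_*\pi$, and $B$ takes values in $E^\perp$.

Equality in (15) then gives $B/\sqrt2=\kappa\eta$, with $\kappa>0$ and $\eta$ a balanced eigenmap. Applying $\Delta^2$ to $|B|^2=2\kappa^2|z|^4$ gives

$$\kappa^2=\frac{\operatorname{tr}G}{N}=\frac{m\lambda}{N+4m}.$$

Conversely, every map of the stated form gives equality at each step. ∎

### C.2. Proof of Proposition 3

Let $\eta:\mathbb R^L\to\mathbb R^m$ be a quadratic eigenmap, and write $\langle e,\eta(z)\rangle=z^\top B_ez$ with $B_e$ symmetric. Applying (14) to $|\eta|^2=|z|^4$ gives, for every orthonormal basis $(e_a)$,

$$\sum_{a=1}^m\operatorname{tr}B_{e_a}^2=\frac{L(L+2)}2 .$$

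For a unit vector $e$, we have $|z^\top B_ez|\le|z|^2$, so $\operatorname{tr}B_e^2\le L$. Therefore $m\ge L/2+1$.

If $m=L/2+1$, then $B_e^2=I$ for every unit vector $e$. By polarization, the $B_{e_a}$ anticommute. In particular, $\eta$ is balanced. The traceless involution $B_{e_1}$ has two eigenspaces of dimension $n=L/2=m-1$, and the other $B_{e_a}$ exchange them. In these coordinates,

$$\eta(u,v)=(|u|^2-|v|^2,\ 2\,u*v),$$

where $*:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is bilinear. The identity $|\eta|=|z|^2$ becomes $|u*v|=|u||v|$. By Hurwitz's theorem, $n\in\{1,2,4,8\}$, and $\eta=\eta_{\mathbb A}$ in suitable orthonormal coordinates.

Conversely, each $\eta_{\mathbb A}$ is an eigenmap with $m=L/2+1$, so it is balanced. In these cases $N+4m=4m^2$, and Proposition 2 gives the stated formulas. ∎

## D. Proof of Proposition 4

The lower bound is (2) with $\Sigma=I$.

For the upper bound, let

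$$p=\Big\lfloor\min\Big(\frac{L^2}{16D},\ \frac{\log_2L}{2}\Big)\Big\rfloor,\qquad n=2^p .$$

If $p=0$, the claimed bound exceeds $1$ and $g=0$ suffices. Assume $p\ge1$. Left multiplication in the Clifford algebra of $\mathbb R^p$ is a bilinear map $\mathbb R^p\times\mathbb R^n\to\mathbb R^n$ with $|u\cdot v|=|u||v|$. For independent standard Gaussians $u$ and $v$, the product $u\cdot v$ is centered and has covariance $pI_n$.

Among the latent coordinates, choose disjoint groups $u_i\in\mathbb R^p$, for $i\le\lfloor L/2p\rfloor$, and $v_j\in\mathbb R^n$, for $j\le\lfloor L/2n\rfloor$. Since $L\ge n^2$, both counts are positive. The number of pairs $(i,j)$ is thus at least $L^2/(16pn)\ge D/n$.

Work in an eigenbasis of $\Sigma$, and let the first $L$ coordinates of $g$ be $\sqrt{\lambda_a}\,z_a$. Cut the remaining coordinates into consecutive blocks of length $n$, and assign a different pair $(i,j)$ to each complete block. On that block, set

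$$g=\sqrt{w_{ij}/p}\;\,u_i\cdot v_j,$$

where $w_{ij}$ is the smallest eigenvalue in the block. On an incomplete last block, set $g=0$.

By parity, the blocks are uncorrelated with each other and with the linear part. The errors made by rounding down the eigenvalues telescope, so

$$\|C_g-\Sigma\|^2\le n\lambda_{L+1}^2\le\frac nL\|\Sigma\|^2 .$$

The norm identity gives

$$\Pi^\perp|g|^2=\sum_{i,j}\frac{w_{ij}}p\,(|u_i|^2-p)(|v_j|^2-n).$$

The terms are orthogonal, and each product of two brackets has squared norm $4pn$. Therefore

$$\tfrac12\big\|\Pi^\perp|g|^2\big\|^2=\frac2p\sum_{i,j}n\,w_{ij}^2\le\frac2p\|\Sigma\|^2 .$$

Since $n/L\le2^{-p}\le1/(2p)$, we get $\delta(\Sigma)\le5/(2p)$. The upper bound follows, because $p$ is at least half the minimum that defines it.

Finally, let $g$ be a minimizer. By (1), $\|C_g-\Sigma\|^2\le F(g)$. Stationarity of $a\mapsto F(ag)$ at $a=1$ gives

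$$F(g)=\langle\Sigma-C_g,\Sigma\rangle\le\|C_g-\Sigma\|\,\|\Sigma\| .$$

These are the last two inequalities of the proposition. ∎

## E. Proofs of Propositions 5 and 6

Let $h_k$ be the orthonormal Hermite polynomials. Modulo polynomials of degree at most two, $h_1h_2=\sqrt3\,h_3$ and $h_2^2=\sqrt6\,h_4$.

### E.1. Proof of Proposition 5

Write $g=\sum_i\big(a_iz_i+b_ih_2(z_i)\big)$ and $G=\sum_ib_ib_i^\top$. The component of $|g|^2$ of Hermite degree four is

$$\sqrt6\sum_i|b_i|^2h_4(z_i)+2\sum_{i<j}\langle b_i,b_j\rangle\,h_2(z_i)h_2(z_j).$$

Hence

$$\tfrac12\big\|\Pi^\perp|g|^2\big\|^2\ \ge\ \|G\|^2+2\sum_i|b_i|^4\ \ge\ \|G\|^2+\frac2L(\operatorname{tr}G)^2 .$$

Both inequalities are equalities if the $a_i$ are orthogonal to each other and to all $b_j$, and all $|b_i|$ are equal.

The matrix $C_g$ has rank at most $2L$, and $C_g-G$ has rank at most $L$. By Weyl and Hoffman–Wielandt, the eigenvalues $c_j$ of $C_g$ satisfy

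$$F(g)\ge\sum_j(c_j-\lambda_j)^2+\sum_{j>L}c_j^2+\frac2L\Big(\sum_{j>L}c_j\Big)^2,$$

with $c_j\ge0$, and $c_j=0$ for $j>2L$. The right side is strictly convex, and its first-order conditions give the stated values.

The bound is attained. Take $a_i=\sqrt{\lambda_i}\,e_i$ in an eigenbasis of $\Sigma$, and use Schur–Horn to write $\sum_{j>L}c_je_je_j^\top=\sum_ib_ib_i^\top$ with all $|b_i|$ equal. ∎

### E.2. Proof of Proposition 6

Write $\mathrm{Log}\,x=ru$. The unit vector $u$ is uniform and independent of $r$, and $r$ has density proportional to $e^{-r^2/2\sigma^2}\sinh^{D-1}r$. The Hessian of the squared distance gives

$$\sigma^2H=\varphi\,uu^\top-(1+\varphi)I,\qquad\sigma^2(ss^\top+H)=\psi\,uu^\top-(1+\varphi)I .$$

For traceless symmetric $S$, we have $\mathbb E\,u^\top Su=0$ and $\mathbb E(u^\top Su)^2=2\|S\|^2/(D(D+2))$. Separating traces in Definition 2, we obtain

$$\frac{8\sigma^4}{J}\,\mathcal E(g)=\|C_g-\Sigma\|^2+\alpha\big(\operatorname{tr}(C_g-\Sigma)\big)^2+\omega\big\|\Pi^\perp gg^\top\big\|^2+\beta\big\|\Pi^\perp|g|^2\big\|^2,$$

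where $\beta=\mathbb E(1+\varphi-\varphi/D)^2/J-\omega/D$.

We check three inequalities.

- $\alpha>-1/D$, because $\psi/D-1-\varphi$ is not identically zero.
- $\beta>0$, because $\mathbb E(1+\varphi-\varphi/D)^2>\mathbb E\varphi^2/4\ge\omega J$.
- $0<\omega<1/3$. Indeed $\varphi>0$, and integration by parts gives
$$\mathbb E[r^2\varphi/\sigma^2]=\mathbb E\big[(r\varphi)'+(D-1)(1+\varphi)\varphi\big]>\mathbb E\varphi^2,$$
so $\mathbb E\psi^2>3\,\mathbb E\varphi^2$.

Now write $g=az+b\,h_2(z)$, and let $c_1\ge c_2$ be the two leading eigenvalues of $C_g=aa^\top+bb^\top$. The last two terms of the energy sum to

$$6\omega|b|^2(c_1+c_2)+6\beta|b|^4+(6\omega+12\beta)\langle a,b\rangle^2 .$$

By Weyl, $|b|^2\ge c_2$. With Hoffman–Wielandt, the energy is therefore at least $\sum_{j>2}\lambda_j^2$ plus

$$\Phi(c_1,c_2)=\sum_{j=1}^2(c_j-\lambda_j)^2+\alpha(c_1+c_2-\operatorname{tr}\Sigma)^2+6\omega c_2(c_1+c_2)+6\beta c_2^2 .$$

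Equality holds for $a=\sqrt{c_1}\,e_1$ and $b=\sqrt{c_2}\,e_2$, and it requires $|b|^2=c_2$.

We may minimize $\Phi$ over the whole quadrant $c_1,c_2\ge0$, since exchanging the two variables lowers $\Phi$ when $c_2>c_1$. The quadratic part of $\Phi$ has first diagonal entry $1+\alpha>0$ and determinant

$$1+2\alpha+6\omega-9\omega^2+6\beta(1+\alpha)>0 .$$

So $\Phi$ is strictly convex. On the edge $c_2=0$, its minimum is at

$$c_1^*=\frac{\lambda_1+\alpha\operatorname{tr}\Sigma}{1+\alpha}>0,$$

and at this point

$$\tfrac12\,\partial_{c_2}\Phi=\lambda_1-\lambda_2-(1-3\omega)\,c_1^* .$$

The global minimum thus has $c_2=0$ exactly when (3) holds. In that case $b=0$ and $a\ne0$. Otherwise $C_g$ has rank two, so $a$ and $b$ are linearly independent and $g$ is a nondegenerate parabola. ∎
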